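# When can faster dispatch replace coordination between economic dispatch and frequency regulation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economic dispatch and frequency regulation can be run separately without loss of optimality if the dispatch objective carries a price offset, but the offset depends on the distribution of future prices. We ask whether an operator can omit the offset and dispatch more often instead. We consider DC networks with convex costs and bounded regulation prices. The loads follow a common Gaussian random walk, and losses are integrated over the load level. Without line limits, and with quadratic uncapacitated dispatch generators, dispatching 1.87 times as often suffices, and we find the exact constant. With $k$ limited lines and random offer prices of smoothness parameter $\eta$, a speed-up depending only on $k$ and $\eta$ suffices if and only if no limited line lies on a cycle. The main tool holds on every network and for every integrable demand distribution: with such offers, dispatching for one random sample of demand incurs at most $k+2+\eta$ times the optimal expected regret. The constant $k+2$ is best possible.

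## I. Introduction

A system operator fixes the output of slow generators once per dispatch interval and leaves the remaining imbalance to fast generators. As demand moves, the slow schedule becomes outdated. There are two ways to reduce the resulting cost.

*Coordination* chooses a better schedule. Cai, Mallada and Wierman [1] showed that the joint problem over both timescales splits into an economic dispatch problem $ED$ and a frequency regulation problem $FR$. The split is optimal when the objective of $ED$ includes an offset $\delta$ that records the expected movement of nodal prices during the interval. The offset is defined through the multipliers of the joint problem, so computing it requires a stochastic model of demand.

*Speed* replaces the schedule sooner. The operator keeps $\delta=0$, dispatches for the demand it currently observes, and shortens the interval. This requires no forecast.

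Both approaches have been studied by simulation [2], [3]. On the analytical side, Morales and Pineda [4] compare conventional and stochastic clearing in closed form for a stylized system without line limits. Zhang, Rajagopal and Tse [5] compute the optimal cost of uncertainty for small Gaussian errors and at most one congested line. Additive error bounds for certainty-equivalent decisions are available under regularity assumptions [6]. We know of no result that says how much speed is as good as optimal coordination, or whether any amount is.

### A. Contributions of this paper

We answer this question when the loads follow a common Gaussian random walk, regulation prices are bounded, and losses are integrated over the load level. The answer depends on where the $k$ limited lines are (Theorem 1). Suppose that offer prices are random, with smoothness parameter $\eta$.

- If no limited line lies on a cycle, a speed-up of $1.87\,(1+(k+\eta)/2)^2$ suffices.
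- If a limited line lies on a cycle, there is an instance in which dispatching every second period is worse than coordinated dispatch with an interval of any length.

Without line limits, and with quadratic uncapacitated dispatch generators, the offers need not be random. The exact threshold is then $1.869\ldots$ (Proposition 1). In that model, five-minute dispatch with no offset is at least as good as ten-minute dispatch with the perfect offset.

The positive results have two ingredients. The first compares optimal dispatch with dispatch for one random sample of demand (Section IV). For smooth offers, it applies to every network and every integrable demand distribution, and its dependence on $k$ is exact. The second shows that, when no limited line lies on a cycle, the integrated cost of an outdated schedule is convex in the change of load (Section V).

## II. System Model

We use the model of [1] with three changes. Regulation limits are enforced by finite penalties, so that $FR$ remains feasible when $\delta=0$. Costs need not be smooth or strictly convex. Offer prices may be random.

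### A. Network constraints

The network is a connected simple graph on $N$ nodes, with positive susceptances and DC shift factor matrix $H$. Line $l$ has limit $f_l\in(0,\infty]$. We call it *limited* if $f_l<\infty$, and we let $k$ be the number of limited lines. The feasible injections form the set
$$P=\{u\in\mathbb R^N:\ \mathbf 1^\top u=0,\ -f\le Hu\le f\}.$$
Let $\mathcal E$ be the span of $\mathbf 1$ and the rows of $H$ that belong to limited lines. Then $\dim\mathcal E\le k+1$ and $P+\mathcal E^\perp=P$.

### B. Generation

The regulation cost $c_n^p:\mathbb R\to\mathbb R_+$ at node $n$ is convex and Lipschitz. If demand is $d$ and the dispatch generators produce $x$, the optimal value of $FR$ is $V(d-x)$, where
$$V(z)=\inf_{u\in P}\sum_n c_n^p(z_n+u_n).$$
The function $V$ is convex, Lipschitz, and constant along $\mathcal E^\perp$. Its subgradients are the nodal price vectors of $FR$. Their closed convex hull $\Pi$ is a compact subset of $\mathcal E$.

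The dispatch cost $c_n^b$ is of one of two types:

- continuous and convex on a compact interval, and $+\infty$ outside it, where the interval $\{0\}$ represents an absent generator;
- a strictly convex quadratic on $\mathbb R$, which we call *quadratic uncapacitated*.

The total dispatch cost is $c^b(x)+\phi^\top x$, where $c^b(x)=\sum_n c_n^b(x_n)$. The vector $\phi$ represents variation in offers, caused for example by fuel prices. It is independent of demand and known at dispatch time.

**Definition 1.** The offers are *$\eta$-smooth* if $\phi$ has a density $\rho$ with
$$\rho\big(\phi+t(\pi-\pi')\big)\ge e^{-\eta t}\rho(\phi)\qquad\text{for all }\phi\in\mathbb R^N,\ t\in[0,1],\ \pi,\pi'\in\Pi .$$

Independent Laplace variables of scale $b$ satisfy this with $\eta=\Delta/b$, where $\Delta$ is the $\ell_1$ diameter of $\Pi$. Thus $\eta$ is finite for every $b>0$, but it is small only when offers vary widely compared with regulation prices. Perturbing the data in this way follows the idea of smoothed analysis [7].

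### C. Stochastic demand

A dispatch interval has $K$ periods. Let $D$ be the demand in a uniformly chosen period. In the scenario tree of [1], $D=d_s$ with probability $p_s/K$. Section IV allows any integrable law for $D$.

Comparing intervals of different lengths requires a model of how demand moves. In the *random walk model*, the demand $j$ periods after dispatch is $d(\ell+\sigma W_j)$, for $j=0,\dots,K-1$, where
$$d(\ell)=d^\circ+\ell a,\qquad a\ge0,\quad a\ne0 .$$
Here $\ell$ is the load level at dispatch time, $a$ distributes load among the nodes, and $\sigma>0$. The walk $W$ starts at $0$ and has independent standard Gaussian steps.

### D. System operator's objective

The cost of one period, and its excess over the cost with fully flexible generators, are
$$T(x,d)=c^b(x)+\phi^\top x+V(d-x),\qquad r(x,d)=T(x,d)-\min_{x'}T(x',d).$$
We call $r$ the *regret*.

*Uncoordinated dispatch* solves $ED$ with $\delta=0$. It chooses a minimizer $X(d)$ of $T(\cdot,d)$ for the current demand $d$. For each $d$ this minimizer is unique for almost every $\phi$, because the conjugate of $c^b+V(d-\cdot)$ is finite and hence differentiable almost everywhere.

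*Coordinated dispatch* minimizes $\mathbb E_D T(x,D)$. This is the problem $SYSTEM$ of [1], which $ED$-$FR$ solves with the exact offset. Its expected regret is
$$R^*(D)=\mathbb E_\phi\min_x\mathbb E_D\,r(x,D).$$

In the random walk model, we write $X(\ell)$ and $r(x,\ell)$ for $X(d(\ell))$ and $r(x,d(\ell))$. Define
$$J(y)=\int_{\mathbb R}r\big(X(\ell),\ell+y\big)\,d\ell,\qquad \beta(j)=\mathbb E_{\phi,W}\,J(\sigma W_j).$$
Thus $\beta(j)$ is the regret of a schedule that is $j$ periods old. The regrets per period of the two designs are
$$R^0_K=\frac1K\sum_{j=0}^{K-1}\beta(j),\qquad R^*_K=\int_{\mathbb R}R^*\big(d(\ell+\sigma W_I)\big)\,d\ell,$$
where $I$ is uniform on $\{0,\dots,K-1\}$ and independent of $W$.

We integrate over $\ell$ because Lebesgue measure is invariant for the walk. Every interval, long or short, then starts from the same measure. The subtracted cost does not depend on the design, so a difference in regret is a difference in operating cost.

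## III. Speed Versus Coordination

Our main result compares uncoordinated dispatch every $K'$ periods with coordinated dispatch every $K$ periods. Let
$$c_*=\Big(\frac{5}{4\sqrt2-2}\Big)^2=1.869\ldots$$

**Theorem 1 (Dichotomy).** *Consider the random walk model.*

*(a) Suppose that no limited line lies on a cycle and that the offers are $\eta$-smooth. If $K\ge c_*K'$, then*
$$R^0_{K'}\le\Big(1+\frac{k+\eta}{2}\Big)\sqrt{\frac{c_*K'}{K}}\;R^*_K<\infty .$$
*In particular, $R^0_{K'}\le R^*_K$ whenever $K/K'\ge c_*\big(1+(k+\eta)/2\big)^2$.*

*(b) Fix a graph, its susceptances, and a set of lines to be limited, one of which lies on a cycle. For every $\eta>0$, there are finite limits on these lines, costs, $\eta$-smooth offers and a random walk demand such that*
$$R^0_{K'}>R^*_K\qquad\text{for all }K'\ge2\text{ and all }K\ge1 .$$

All proofs are in the Appendix. Part (a) covers radial networks, and also meshed zones without internal limits that are joined by limited lines in a tree. Its threshold depends on the data only through $k$ and $\eta$. Part (b) must exclude $K'=1$, since dispatching in every period has no regret.

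Without line limits, we can determine the threshold exactly.

**Proposition 1 (Exact threshold).** *Consider the random walk model with $k=0$ and any fixed $\phi$. Suppose that at least one dispatch generator is present and that all those present are quadratic uncapacitated. Then*
$$R^*_K=\frac1{2K^2}\sum_{i,j=0}^{K-1}\beta(i+j), \tag{1}$$
*and $R^0_{K'}\le R^*_K$ whenever $K\ge c_*K'$. No constant smaller than $c_*$ has this property for all such systems.*

Identity (1) gives the optimal regret of the stochastic problem in terms of deterministic dispatch runs alone, whatever the convex regulation costs are.

Comparisons of this kind are known as resource augmentation. In scheduling, for example, a faster machine can compensate for not knowing the future [8].

## IV. Dispatching for the Wrong Demand

This section makes no assumption on the topology. Throughout it, the offers are $\eta$-smooth and
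$$\mu=k+1+\eta .$$

### A. Reversing a mistake

Let $D_1,D_2$ be integrable demands. Put $v(x)=\mathbb EV(D_1-x)$ and $w(x)=\mathbb EV(D_2-x)$, and let $x_v$ minimize $c^b(x)+\phi^\top x+v(x)$. The loss from planning for $D_1$ when the demand is $D_2$ is
$$\mathrm{Reg}(v\to w)=c^b(x_v)+\phi^\top x_v+w(x_v)-\min_x\big\{c^b(x)+\phi^\top x+w(x)\big\}.$$
For fixed offers, a mistake can be arbitrarily more expensive than the opposite mistake. On average over smooth offers, it cannot.

**Proposition 2 (Reversal).** $\ \mathbb E_\phi\,\mathrm{Reg}(v\to w)\le\mu\,\mathbb E_\phi\,\mathrm{Reg}(w\to v)$.

The idea comes from Kähler geometry, where Aubin's $J$ functional is symmetric up to a factor equal to the dimension [9], [10]. Proposition 2 is a real, weighted analogue, which we prove directly. The relevant dimension is that of the price space $\mathcal E$, however many generators there are.

### B. Dispatching for one sample

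**Theorem 2 (Sampling).** *Let $D'$ be an independent copy of an integrable demand $D$.*

*(a) With the expectation taken over $\phi$, $D$ and $D'$,*
$$\Big(1+\frac1\mu\Big)R^*(D)\ \le\ \mathbb E\,r\big(X(D'),D\big)\ \le\ (k+2+\eta)\,R^*(D).$$

*(b) For every $k\ge0$ and $\eta>0$, the upper bound fails in some instance if $k+2+\eta$ is replaced by a number smaller than $k+2$.*

In stochastic programming terms, $R^*(D)$ is the expected value of perfect information, averaged over offers. Theorem 2 resembles the Cover–Hart inequality, by which a single sample is within a factor of two of the best prediction under metric losses and certain other symmetric losses [11], [12]. Dispatch regret is not symmetric. For uncertain linear objectives, a related identity with factor two holds when the decision rule is affine [13]. Theorem 2 places no condition on the decision rule.

These results also limit the value of the offset when the interval is left unchanged. The limit applies even on the networks of Theorem 1(b).

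**Proposition 3 (Equal speed).** *The following hold on every network.*

*(a) In the random walk model, $R^0_K\le\frac32(k+2+\eta)R^*_K$.*

*(b) Let $D$ be integrable, let $d_1=\mathbb ED$, and let $T_1=\min_xT(x,d_1)$. Then*
$$\mathbb E_\phi\big[\mathbb E_DT(X(d_1),D)-T_1\big]\le(k+2+\eta)\,\mathbb E_\phi\big[\min_x\mathbb E_DT(x,D)-T_1\big].$$

## V. The Cost of an Outdated Schedule

In the random walk model, two independent samples of future demand differ by a longer stretch of the same walk. Theorem 2 therefore compares coordinated dispatch with an old uncoordinated schedule. To obtain Theorem 1(a), we also need a newer schedule to be substantially better than an old one. This is where the topology enters.

**Proposition 4 (Convexity).** *In the random walk model, suppose that no limited line lies on a cycle. Then, for almost every $\phi$, the function $J$ is convex and $0\le J(y)\le M|y|$, where $M$ does not depend on $\phi$.*

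The reason is that nodal prices and dispatch outputs on such networks increase with every load. We prove this with the lattice argument of Topkis [14]. Loop flows are a familiar source of counterintuitive prices [15], and they destroy this monotonicity.

## VI. Case Study

### A. One node

Let $d(\ell)=\ell$ and $V(z)=z^+$. Let the dispatch generator have range $[0,1]$ and nondecreasing marginal cost $m(u)\in(0,1)$, which includes $\phi$. Put $\bar m=\int_0^1m$. Then $X(\ell)$ is the projection of $\ell$ onto $[0,1]$, and for $x\in[0,1]$,
$$r(x,\ell)=\int_0^1\big[m(u)\mathbf 1\{\ell\le u<x\}+(1-m(u))\mathbf 1\{x\le u<\ell\}\big]du .$$
For a dispatch that adds a margin $t$ to the load, this gives
$$\int_{\mathbb R} r\big(X(\ell+t),\ell+y\big)\,d\ell=\bar m\,(t-y)^++(1-\bar m)(y-t)^+. \tag{2}$$
Taking $t=0$ shows that $\beta(j)=\sigma\sqrt{j/2\pi}$ for every $m$.

For fixed $K$, taking $t$ large and then $m$ a small constant makes $R^*_K$ arbitrarily small, an effect also noted in [5]. Hence, with deterministic offers and general dispatch costs, no finite speed-up suffices even at one node. The assumption on the offers in Theorem 1(a) cannot simply be dropped.

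### B. Three nodes

Take a triangle with equal susceptances and limit $4/3$ on the line between nodes 1 and 2. Put the load $\ell$ at node 1. Let the regulation costs at nodes 1, 2, 3 be $2q^+$, $2(q-1)^+$ and $q^+$. With no dispatch generation, the prices are as follows.

| Load | Node 1 | Node 2 | Node 3 |
|---|---|---|---|
| $\ell<1$ | 0 | 0 | 0 |
| $1<\ell<3$ | 1 | 1 | 1 |
| $\ell>3$ | 2 | 0 | 1 |

Now add a dispatch generator at node 2 with range $[0,1]$ and price $3/4$. It is useful only while $1<\ell<3$. Uncoordinated dispatch runs it whenever the load is seen in this window. If $\sigma$ is large, the load has usually left the window one period later.

The calculation in the proof of Theorem 1(b) shows that never running the generator has regret $1/4$. It also shows that $R^0_{K'}\ge\frac12\Pr(\sigma|W_1|>2)$ for every $K'\ge2$, and this bound tends to $1/2$ as $\sigma$ grows.

## VII. Conclusion

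For loads driven by one Gaussian random walk and for smooth offers, faster dispatch is a uniform substitute for the offset of [1] exactly when no limited line lies on a cycle. On every network, in the same model, omitting the offset multiplies the regret by at most $\frac32(k+2+\eta)$.

Two questions remain open. First, we do not know whether the speed-up in Theorem 1(a) must grow with $k$, since the examples for Theorem 2(b) use cycles. Second, Theorem 1(a) does not cover loads that move in opposite directions.

## Appendix

The proofs follow the order of the statements. Propositions 2 and 4 depend on no other result of this paper, and Theorem 2 depends only on Proposition 2.

We use the following standard *stability property* [16, Ch. 7]. Suppose closed proper convex functions epi-converge to a coercive function with a unique minimizer. Then their minimum values and minimizers converge to those of the limit. The Moreau envelopes of a closed proper convex function epi-converge to it. Epi-convergence is preserved by adding finite convex functions that converge uniformly on bounded sets.

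### Proof of Theorem 1

Steps 1 to 3 prove (a), and Steps 4 to 6 prove (b).

*Step 1: Bounding coordinated regret from below.* Let $I'$ and $W'$ be independent copies of $I$ and $W$. Apply Theorem 2(a) with $D=d(\ell+\sigma W_I)$ and $D'=d(\ell+\sigma W'_{I'})$, and integrate over $\ell$. By translation invariance, the middle term becomes $\mathbb EJ(\sigma W_I-\sigma W'_{I'})$. Given $I$ and $I'$, the difference $W_I-W'_{I'}$ has the law of $W_{I+I'}$. Hence
$$(1+1/\mu)\,R_K^*\le\mathbb E\,\beta(I+I')\le(k+2+\eta)\,R^*_K. \tag{3}$$
This holds on every network. Under the hypothesis of (a), all terms are finite by Proposition 4.

Put $\tau=\frac12\sqrt{c_*K'/K}\le\frac12$. By (3), it suffices to prove
$$R^0_{K'}\le\tau\,\mathbb E\,\beta(I+I'). \tag{4}$$

*Step 2: Reducing to square roots.* By Proposition 4, the function $s\mapsto\mathbb EJ(\sigma sW_1)$ is convex and vanishes at $0$. Therefore $\beta(j)/\sqrt j$ is nondecreasing for $j\ge1$, and $\beta(0)=0$. Define
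$$\omega_j=\tau\Pr(I+I'=j)-\mathbf 1\{j<K'\}/K'.$$
Since $\Pr(I+I'=j)\le1/K$, we have $\omega_j\le0$ for $j<K'$. Clearly $\omega_j\ge0$ for $j\ge K'$. It follows that
$$\sum_j\omega_j\beta(j)\ge\frac{\beta(K')}{\sqrt{K'}}\sum_j\omega_j\sqrt j .$$
So (4) holds if $\sum_j\omega_j\sqrt j\ge0$.

*Step 3: Estimating the square roots.* The trapezoid rule underestimates the integral of a concave function, so
$$\frac1{K'}\sum_{j<K'}\sqrt j\le\frac23\sqrt{K'}-\frac1{2\sqrt{K'}}. \tag{5}$$
Write $I=\lfloor KU\rfloor$ and $I'=\lfloor KU'\rfloor$, with $U,U'$ independent and uniform on $[0,1]$. Put $S=U+U'$. Integration against the triangular density gives
$$\mathbb E\,S^{1/2}=\frac{16\sqrt2-8}{15}=\frac4{3\sqrt{c_*}},\qquad \mathbb E\,S^{-1/2}=\frac83(\sqrt2-1)<\sqrt{c_*}.$$
Let $\{\cdot\}$ denote the fractional part. Since $\sqrt{y-t}\ge\sqrt y-t/\sqrt y$ for $0\le t\le y$,
$$\sqrt{I+I'}\ge\sqrt{KS}-\frac{\{KU\}+\{KU'\}}{\sqrt{KS}} .$$
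Given $I$ and $U'$, the variable $\{KU\}$ is uniform, and $S^{-1/2}$ is a decreasing function of it. Hence $\mathbb E[\{KU\}S^{-1/2}]\le\frac12\mathbb ES^{-1/2}$, and likewise for $U'$. Using $\tau\le\frac12$ and $K\ge c_*K'$, we obtain
$$\tau\,\mathbb E\sqrt{I+I'}\ge\frac23\sqrt{K'}-\tau\sqrt{\frac{c_*}{K}}\ge\frac23\sqrt{K'}-\frac1{2\sqrt{K'}} .$$
Together with (5), this proves (4) and hence (a).

*Step 4: Constructing the instance for (b).* Label the ends of the limited line on a cycle 1 and 2. Let 3 be another node of that cycle. Let $\psi_n$ be the flow on the line, from 2 to 1, when one unit is injected at $n$ and withdrawn at 1. Normalize so that $\psi_2=1$.

By symmetry of the Laplacian pseudoinverse, $\psi$ is harmonic outside $\{1,2\}$, and $\psi_1=0$. The maximum principle gives $0\le\psi\le1$. The rest of the cycle joins node 3 to both 1 and 2, so the strong maximum principle gives $s:=\psi_3\in(0,1)$.

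Choose the limit of the line so that its constraint reads $|\psi^\top u|\le2$. Put $\lambda=1/(1-s)$ and $d(\ell)=\ell e_1$. The regulation costs are
$$c_2^p(q)=\lambda(q-1)^+,\qquad c^p_3(q)=q^+,\qquad c_n^p(q)=\lambda q^+\quad(n\ne2,3).$$
The only dispatch generator is at node 2. It has output $x\in[0,1]$ and cost $\phi_2x$. The coordinates of $\phi$ are independent Laplace variables centered at $1$, with scale large enough for $\eta$-smoothness.

*Step 5: Solving $FR$.* We claim that
$$V(\ell e_1-xe_2)=\max\{0,\ \ell-1-x,\ \lambda(\ell-2)\}. \tag{6}$$
Let $q=u+\ell e_1-xe_2$ with $u\in P$. The regulation cost is nonnegative. It is at least $\sum_nq_n-1=\ell-x-1$. Since $c_n^p(q_n)\ge\lambda(1-\psi_n)q_n$ at every node, it is also at least $\lambda(\ell-\psi^\top u)\ge\lambda(\ell-2)$.

For the reverse inequality, let $[\cdot]_a^b$ denote projection onto $[a,b]$, and take
$$u_2=[\ell]_0^{1+x},\qquad u_3=[\ell-1-x]_0^{(1-x)/s},\qquad u_1=-u_2-u_3,$$
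with all other injections zero. Then $0\le\psi^\top u\le2$. The cost is $0$ for $\ell\le1+x$. It is $\ell-1-x$ until $u_3$ reaches its upper bound, and $\lambda(\ell-2)$ afterwards.

These injections are bounded uniformly in $\ell$ and $x$. We give the remaining limited lines finite limits large enough to carry them. This proves (6).

*Step 6: Comparing the regrets.* Put $p(\ell)=\big(\ell-1-\lambda(\ell-2)^+\big)^+$. This is a tent function of height $1$ supported on $[1,1+1/s]$. Let $A=\int p$. The right side of (6) equals $\lambda(\ell-2)^++(p(\ell)-x)^+$.

If $\phi_2\notin[0,1]$, a single value of $x$ is optimal for all $\ell$, and both designs have zero regret. If $0<\phi_2<1$, then $X(\ell)=p(\ell)$ and
$$r(x,\ell)=(1-\phi_2)(p(\ell)-x)^++\phi_2(x-p(\ell))^+ .$$
Let $\chi=\Pr(0<\phi_2<1)$ and $\nu=\mathbb E[1-\phi_2\mid0<\phi_2<1]$. The density of $\phi_2$ is strictly increasing on $(0,1)$, so $\nu<\frac12$. The choice $x=0$ shows that $R_K^*\le\chi\nu A$ for every $K$.

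If $|y|>1/s$, then $p$ and $p(\cdot+y)$ have disjoint supports. For $0<\phi_2<1$ this gives $J(y)=(1-\phi_2)A+\phi_2A=A$. Hence $\beta(j)\ge\chi A\Pr(\sigma|W_1|>1/s)$ for all $j\ge1$, and
$$R^0_{K'}\ge\tfrac12\,\chi A\,\Pr(\sigma|W_1|>1/s)\qquad(K'\ge2).$$
For large $\sigma$, the right side exceeds $\chi\nu A$. ∎

### Proof of Proposition 1

When $k=0$, $V(z)$ depends only on $\mathbf 1^\top z$. Both designs split their total dispatch at least cost. After rescaling $\ell$, we may therefore assume a single node with $d(\ell)=\ell$ and dispatch cost $x^2/(2\alpha)+\phi x$, where $\alpha>0$.

The substitution $x'=x+\alpha\phi$ turns $\phi$ into a translation of $\ell$. Hence $\beta$, $R^0_K$ and $R^*_K$ do not depend on $\phi$. We may therefore give $\phi$ a Laplace law of arbitrarily large scale, and let $\eta\to0$ in (3) and in Theorem 1(a). Both constants in (3) tend to $2$, which proves (1). Theorem 1(a) gives the threshold.

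For sharpness, take dispatch cost $x^2/2$ and $V(z)=z^+$. Then $X(\ell)$ is the projection of $\ell$ onto $[0,1]$, and (2) applies with $m(u)=u$. Thus $\beta(j)=\sigma\sqrt{j/2\pi}$. Let $K'\to\infty$ with $K/K'\to c$. By (1), with $S$ as in Step 3 above,
$$\frac{R^0_{K'}}{R^*_K}\to\frac{2/3}{\frac12\sqrt c\;\mathbb ES^{1/2}}=\sqrt{c_*/c}.$$
The limit exceeds $1$ when $c<c_*$. ∎

### Proof of Proposition 2

The function $g=w-v$ is bounded, because $V$ is Lipschitz and the demands are integrable. The subgradients of $v$ and $w$ lie in $-\Pi\subset\mathcal E$.

In Steps 1 to 3, we assume that $c^b$, $v$ and $w$ are finite and $C^2$, and that $c^b$ is strongly convex. Step 4 removes these assumptions.

*Step 1: Writing both losses as integrals of one function.* For $\theta\in[0,1]$, let
$$F_\theta=c^b+v+\theta g,\qquad A_\theta=\nabla^2F_\theta,\qquad e(\theta)=\min_x\{F_\theta(x)+\phi^\top x\}.$$
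The minimizer $x_\theta$ solves $\phi=-\nabla F_\theta(x_\theta)$. Hence $e'(\theta)=g(x_\theta)$ and $e''(\theta)=-(\nabla g^\top A_\theta^{-1}\nabla g)(x_\theta)$. Moreover,
$$\mathrm{Reg}(v\to w)=e(0)+e'(0)-e(1),\qquad \mathrm{Reg}(w\to v)=e(1)-e'(1)-e(0). \tag{7}$$
Put $q(\theta)=-\mathbb E_\phi e''(\theta)\ge0$, and note that $\int_0^1q\le2\sup|g|$. Taylor's formula gives
$$\mathbb E_\phi\mathrm{Reg}(v\to w)=\int_0^1(1-\theta)q(\theta)\,d\theta,\qquad \mathbb E_\phi\mathrm{Reg}(w\to v)=\int_0^1\theta\,q(\theta)\,d\theta. \tag{8}$$

*Step 2: Showing that $q(\theta)/(1-\theta)^{\mu-1}$ is nondecreasing.* The map $-\nabla F_\theta$ is a diffeomorphism of $\mathbb R^N$. For a positive definite $A$ and $y\ne0$, Cramer's rule gives $(y^\top A^{-1}y)\det A=|y|^2\det(A|_{y^\perp})$. Here $A|_{y^\perp}$ is the restriction of the quadratic form to $y^\perp$, and an empty determinant is $1$. Changing variables from $\phi$ to $x$ yields
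$$q(\theta)=\int_{\nabla g\ne0}|\nabla g|^2\,\det\!\big(A_\theta|_{(\nabla g)^\perp}\big)\,\rho(-\nabla F_\theta)\,dx. \tag{9}$$

Fix $x$ and $\theta<\theta'<1$, and put $t=(1-\theta')/(1-\theta)$. Then $v+\theta'g=t(v+\theta g)+(1-t)w$. Since $w$ is convex,
$$A_{\theta'}\succeq\nabla^2c^b+t\,\nabla^2(v+\theta g).$$
Let $Y$ and $Z$ be the restrictions of $\nabla^2c^b$ and $\nabla^2(v+\theta g)$ to $(\nabla g)^\perp$. Then $Y\succ0$ and $Z\succeq0$.

The range of $\nabla^2(v+\theta g)$ lies in $\mathcal E$, and $\nabla g$ is a nonzero vector of $\mathcal E$. The range of $Z$ therefore lies in $\mathcal E\cap(\nabla g)^\perp$, so $\operatorname{rank}Z\le k$. Simultaneous diagonalization gives $\det(Y+tZ)\ge t^k\det(Y+Z)$. Thus the determinant in (9) at $\theta'$ is at least $t^k$ times its value at $\theta$.

Next, $\nabla F_{\theta'}-\nabla F_\theta=(\theta'-\theta)\nabla g$, where $\nabla g\in\Pi-\Pi$ and $\theta'-\theta\le1-t$. By Definition 1,
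$$\rho(-\nabla F_{\theta'})\ge e^{-\eta(1-t)}\rho(-\nabla F_\theta)\ge t^\eta\rho(-\nabla F_\theta).$$
Integrating over $x$ gives $q(\theta')\ge t^{k+\eta}q(\theta)$, as required.

*Step 3: Comparing the integrals.* Write $q(\theta)=(1-\theta)^{\mu-1}\kappa(\theta)$, with $\kappa$ nondecreasing. The function $(1-\theta-\mu\theta)(1-\theta)^{\mu-1}$ is the derivative of $\theta(1-\theta)^\mu$, so its integral over $[0,1]$ is zero. It is positive before $\theta_0=1/(1+\mu)$ and negative after it. Hence
$$\int_0^1(1-\theta-\mu\theta)\,q\,d\theta=\int_0^1(1-\theta-\mu\theta)(1-\theta)^{\mu-1}\big(\kappa(\theta)-\kappa(\theta_0)\big)d\theta\le0 .$$
By (8), this is the claim.

*Step 4: Removing smoothness.* Convolve $v$ and $w$ with a smooth symmetric probability density supported in the ball of radius $\epsilon$. This preserves convexity, the bound on $g$, and the inclusion of the gradients in $-\Pi$. The convolutions converge uniformly as $\epsilon\to0$.

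Replace $c^b$ by its Moreau envelope with parameter $\epsilon$, convolve it in the same way, and add $\epsilon|x|^2$. The envelope has a $(1/\epsilon)$-Lipschitz gradient, so the convolution changes it by at most $\epsilon/2$. Steps 1 to 3 apply to the modified functions.

For almost every $\phi$, the original problems at $\theta=0$ and $\theta=1$ have unique minimizers. By the stability property, all terms in (7) then converge. Both losses lie in $[0,2\sup|g|]$, so dominated convergence completes the proof. ∎

### Proof of Theorem 2

We first prove (a). Let $w=\mathbb EV(D-\cdot)$, so that $x_w$ is the coordinated dispatch. For a fixed value $d'$ of $D'$, let $v=V(d'-\cdot)$. Then
$$\mathrm{Reg}(v\to w)=\mathbb E_Dr(X(d'),D)-\mathbb E_Dr(x_w,D),\qquad \mathrm{Reg}(w\to v)=r(x_w,d').$$
Their means over $\phi$ and $D'$ are $\mathbb E\,r(X(D'),D)-R^*(D)$ and $R^*(D)$. Applying Proposition 2 in both directions gives (a).

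We prove (b) in four steps. The aim is a network in which essentially all first-order regret arises from one simplex of prices.

*Step 1: Choosing a function that is flat on a simplex.* Index the coordinates of $\mathbb R^{k+1}$ by $0,\dots,k$. Let
$$Q=(0,3,\dots,3)+\{p\ge0:\mathbf 1^\top p\le1\},\qquad B=[-5,5]^{k+1}.$$
Let $Q_\epsilon$ be the open $\epsilon$-neighborhood of $Q$, with $\epsilon<1/2$. For a probability vector $\alpha$, let $I_\alpha=\{\alpha^\top p:p\in Q\}$ and $\Psi_\alpha(t)=\frac12\operatorname{dist}(t,I_\alpha)^2$.

If $p\notin Q$, then $\alpha^\top p\notin I_\alpha$ for some $\alpha$ that is a coordinate vector or the uniform vector. The same holds for all nearby probability vectors, and these span $\mathbb R^{k+1}$. By compactness, there is a finite set $\mathcal A$ of probability vectors, containing $e_0,\dots,e_k$, such that
$$\Psi(p)=\sum_{\alpha\in\mathcal A}\Psi_\alpha(\alpha^\top p)$$
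is strictly convex near every point of $B\setminus Q_\epsilon$. The function $\Psi$ is convex and $C^1$, and it vanishes on $Q$.

*Step 2: Building the network.* Create one node for each $\alpha\in\mathcal A$, and call the node $e_i$ *hub $i$*. Join hub 0 to each other hub by a line with unit susceptance and unit limit. Join each non-hub node $\alpha$ to every hub $i$ with $\alpha_i>0$, by an unlimited line of susceptance $s\alpha_i$, where $s>0$. There are $k$ limited lines. The regulation cost at node $\alpha$ is
$$c^p_\alpha(q)=\max_{|t|\le5}\{tq-\Psi_\alpha(t)\}+\Psi_\alpha(0).$$

Let $L_0$ be the Laplacian of the star on the hubs. Eliminating the non-hub phase angles shows that $u\in P$ if and only if
$$\sum_\alpha u_\alpha\alpha\in\{\tilde L\vartheta:|\vartheta_i-\vartheta_0|\le1\text{ for all }i\},\qquad \tilde L=L_0+s\sum_\alpha(\operatorname{diag}\alpha-\alpha\alpha^\top).$$
This set has support function $h(p)=\sum_{i\ge1}|(\tilde Lp)_i|$.

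On $Q_\epsilon$ we have $(L_0p)_i=p_i-p_0>1$ for $i\ge1$. Choose $s$ so small that $(\tilde Lp)_i>0$ there too. Let $d=\tilde L(0,1,\dots,1)^\top$. Then $h(p)\ge d^\top p$, with equality on $Q_\epsilon$.

Put demand $d$ at the hubs and none elsewhere. For $z$ supported on the hubs, conjugate duality gives
$$\tilde V(z):=V(d+z)-V(d)=\max_{p\in B}\big\{p^\top z-\Psi(p)-h(p)+d^\top p\big\}.$$
We need two consequences.

(i) We have $\tilde V(z)\ge\max_{p\in Q}p^\top z$, and $t^+\le\tilde V(te_0)\le t^++t^2/2$. The upper bound uses $\Psi(p)\ge\frac12\operatorname{dist}(p_0,[0,1])^2$.

(ii) Suppose $\tilde V$ is not differentiable at $z$. Then the convex set $\partial\tilde V(z)$ of maximizers has more than one point, so it lies in $Q_\epsilon$ by Step 1. Each maximizer satisfies $z=\nabla\Psi(p)$. Hence $|z|\le M_0:=\sup_{Q_\epsilon}|\nabla\Psi|$.

*Step 3: Computing two opposite mistakes.* Give each hub a dispatch generator with $c^b_n=0$ on $[-M_0-1,M_0+1]$, and give the other nodes none. Only the hub coordinates of $\phi$ matter, and we now write $\phi$ for these. Let $d'=d+te_0$, with $0<t<1$.

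If $\phi$ is interior to $Q$, then (i) gives $X(d)=0$ and $X(d')=te_0$. It also gives
$$r(X(d),d')=t(1-\phi_0)+O(t^2),\qquad r(X(d'),d)=t\phi_0+O(t^2).$$

For general $\phi$, write $x=X(d)$ and $x'=X(d')$. The two regrets are nonnegative, and their sum is
$$\big[\tilde V(te_0-x)-\tilde V(-x)\big]-\big[\tilde V(te_0-x')-\tilde V(-x')\big]\le10t. \tag{10}$$
If $\phi\notin Q_\epsilon$, then $\tilde V$ is differentiable at $-x$. Otherwise (ii) would place $x$ strictly inside its limits, and optimality would give $\phi\in\partial\tilde V(-x)\subset Q_\epsilon$. For almost every such $\phi$, the stability property gives $x'\to x$ as $t\to0$. Subgradients at points tending to $-x$ converge to $\nabla\tilde V(-x)$, so the left side of (10) is $o(t)$.

By dominated convergence,
$$\liminf_{t\to0}\frac{\mathbb E\,r(X(d),d')}{t}\ge\mathbb E[(1-\phi_0)\mathbf 1_Q],$$
$$\limsup_{t\to0}\frac{\mathbb E\,r(X(d'),d)}{t}\le\mathbb E[\phi_0\mathbf 1_Q]+10\Pr(\phi\in Q_\epsilon\setminus Q).$$

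*Step 4: Choosing the distributions.* The average of $p_0$ over $Q$ is $1/(k+2)$. First choose $\epsilon$ small, which fixes the network. Then take independent Laplace offers with a scale so large that they are $\eta$-smooth and their density is nearly constant on $Q_\epsilon$. Finally take $t$ small. For any prescribed $\gamma<k+1$, this yields
$$\mathbb E\,r(X(d),d')>\gamma\,\mathbb E\,r(X(d'),d).$$

Let $D=d$ with probability $\zeta$, and $D=d'$ otherwise. The choice $x=X(d')$ gives $R^*(D)\le\zeta\,\mathbb E\,r(X(d'),d)$. Therefore
$$\mathbb E\,r(X(D'),D)=\zeta(1-\zeta)\big[\mathbb E\,r(X(d),d')+\mathbb E\,r(X(d'),d)\big]>(1-\zeta)(1+\gamma)R^*(D).$$
Taking $\zeta$ small and $\gamma$ close to $k+1$ proves (b). ∎

### Proof of Proposition 3

For (a), keep only the terms with $I+I'<K$ in (3). This gives
$$(1+\mu)R^*_K\ge\frac1{K^2}\sum_{j<K}(j+1)\beta(j).$$
Next, fix a whole demand path and apply Theorem 2(a) to the uniform law on its $K$ demands. Average over paths, using $\mathbb E\min\le\min\mathbb E$, and integrate over $\ell$. Since $\beta(0)=0$, this gives
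$$(1+\mu)R^*_K\ge\frac1{K^2}\sum_{i,j<K}\beta(|i-j|)=\frac2{K^2}\sum_{j<K}(K-j)\beta(j).$$
Adding half of the second inequality to the first yields $\frac32(1+\mu)R_K^*\ge\frac{K+1}{K}R^0_K$.

For (b), let $v=V(d_1-\cdot)$ and $w=\mathbb EV(D-\cdot)$. Let $\Gamma^0$ and $\Gamma^*$ be the bracketed quantities on the left and right of the claim. Then $\Gamma^0-\Gamma^*=\mathrm{Reg}(v\to w)$. Jensen's inequality gives $v\le w$, so
$$\mathrm{Reg}(w\to v)=T(x_w,d_1)-T_1\le\Gamma^*.$$
Proposition 2 now gives $\mathbb E\Gamma^0\le(1+\mu)\mathbb E\Gamma^*$. ∎

### Proof of Proposition 4

*Step 1: Showing that prices increase with demand.* Every limited line is a bridge, so its flow equals the total injection on one side of it. Hence $P$ is the set of net injections of arbitrary line flows within the limits, with no condition on phase angles. The convex conjugate of $V$ is therefore
$$V^*(\pi)=\sum_n(c_n^p)^*(\pi_n)+\sum_lf_l\,|\pi_{i(l)}-\pi_{j(l)}|,$$
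where $i(l),j(l)$ are the ends of line $l$, and $\infty\cdot0=0$. Each term is submodular.

Let $G$ be a finite separable convex function and let $\epsilon>0$. Let $\pi(z)$ be the unique maximizer of
$$\pi^\top z-V^*(\pi)-\tfrac\epsilon2|\pi|^2-G(\pi).$$
Suppose $z\le z'$. Replace $\pi(z)$ and $\pi(z')$ by their coordinatewise minimum and maximum, respectively. By submodularity, the sum of the two objectives does not decrease. Uniqueness then gives $\pi(z)\le\pi(z')$.

*Step 2: Drawing two consequences.* With $G=0$, the vector $\pi(z)$ is the gradient of the Moreau envelope $V_\epsilon$. Integrating along a segment and letting $\epsilon\to0$ gives
$$V(z+u+u')-V(z+u')-V(z+u)+V(z)\ge0\qquad(u,u'\ge0). \tag{11}$$

Now take $G(\pi)=(c^b+\frac\epsilon2|\cdot|^2)^*(\pi-\phi)$. By Fenchel duality, the minimizer of
$$c^b(x)+\tfrac\epsilon2|x|^2+\phi^\top x+V_\epsilon(d-x)$$
is $\nabla G(\pi(d))$. This is nondecreasing in $d$, because $G$ is separable and convex. By the stability property, it converges to $X(d)$ whenever $X(d)$ is unique.

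Recall that $a\ge0$. By Fubini's theorem, for almost every $\phi$, the map $\ell\mapsto X(\ell)$ is therefore nondecreasing on a set of full measure.

*Step 3: Bounding $J$.* Each coordinate of $X(\ell)$ ranges over an interval whose length is bounded independently of $\phi$. This is immediate for a generator with a compact range. For a quadratic generator it holds because its marginal cost equals a nodal price, and $\Pi$ is compact.

Let $\Lambda$ be the Lipschitz constant of $V$ for the $\ell_1$ norm. The dispatch costs cancel in the sum of two opposite regrets, so
$$r(X(\ell),\ell+y)+r(X(\ell+y),\ell)\le2\Lambda\|X(\ell+y)-X(\ell)\|_1 .$$
By monotonicity, the integral of the right side over $\ell$ is at most $M|y|$, with $M$ independent of $\phi$.

*Step 4: Proving convexity.* Let $t>0$, and write $x=X(\ell-t)$ and $x'=X(\ell)$. Translation invariance gives
$$J(y+t)-2J(y)+J(y-t)=\int\big[r(x,\ell+y)-r(x',\ell+y)-r(x,\ell+y-t)+r(x',\ell+y-t)\big]\,d\ell .$$
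The integrand is the left side of (11), with
$$z=d(\ell+y-t)-x',\qquad u=x'-x,\qquad u'=ta .$$
By Step 2 it is nonnegative for almost every $\ell$. Thus $J$ is midpoint convex. It is locally bounded by Step 3, so it is convex. ∎
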